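# Optimal weak sense $\mathbb{L}_p$ error bounds for the hand-off in leader-node particle filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A leader node particle filter compresses its $N$ particles whenever the computation moves to another sensor. In existing bounds, a hand-off of $k$ particles or $k$ mixture components contributes an error of order $1/\sqrt{k}$. We give a hand-off rule that reduces this to $1/k$. The result holds on any state space and for all bounded test functions. It requires a mean-square bound on the transition densities, but no smoothness. When the densities and likelihood ratios are bounded and the nodes share randomness, each particle can be sent exactly in a constant expected number of bits. A one-way message of $O(\sqrt N)$ bits then preserves the centralized rate $1/\sqrt N$. We prove that the resulting rate in the number of bits is optimal among all protocols, including interactive ones. We also characterize the transition kernels for which a subset of the particles can improve on the rate $1/\sqrt k$.**

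Keywords: Tracking, particle filtering, distributed estimation, communication complexity.

## I. Introduction

A sensor network that tracks a target spends much of its energy on radio transmission. Particle filters handle the nonlinear, non-Gaussian models that arise in such networks, but their state is a large cloud of samples, which is expensive to move.

In the leader node architecture [3], [4], one sensor near the target runs the filter and collects measurements from its neighbours. When the target moves away, this sensor hands the filter to a successor. Usually it sends a random subsample of the particles or a fitted mixture. The error made at this step then propagates through all later updates.

This paper determines how small the hand-off error can be made for a given message size. The successor uses the received particles only after moving them through the target dynamics. The sender should therefore select particles whose transition densities have nearly the right average. Such a selection can be much more accurate than a random subsample, and it can be described in very few bits.

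### A. Related Work and Contributions

Oreshkin and Coates [1] analyzed the leader node filter with the Feynman–Kac methods of Del Moral [5]. Their main theorem concerns hand-offs that occur with probability $q$ and carry $k$ random particles. It states an $\mathbb L_p$ bound proportional to $(N^{-1/2}+qk^{-1/2})C_t$, where $C_t$ measures the stability of the model. Their second theorem gives order $k^{-1/2}$, plus a bias, for mixtures of $k$ components. Their journal paper [2] proves time-uniform bounds under mixing conditions. For subsampling these have order
$$N^{-1/2}+q^{1/p}k^{-1/2},\tag{1}$$
which is the best bound for this problem that we know of. The change from $q$ to $q^{1/p}$ is necessary (Remark 1).

Faster rates are known for centralized filters under regularity assumptions, through quasi-Monte Carlo [6] and through herding in a finite-dimensional kernel space [7]. For a static distribution, kernel thinning [8] repeatedly halves a sample while balancing its feature vectors. Carrell et al. [9] obtain sub-Gaussian error $O(1/k)$ by halving with the Gram–Schmidt walk [10], [11]. Our selection rule builds on theirs. The new element is a block structure that preserves their rate and lets the selected subset be described in $O(k)$ bits. We also borrow two other devices: including one step of the dynamics in the local error [12], and communicating a sample by its position in a shared random sequence [13].

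Gopalan et al. [14] study two-party estimation of expectations to accuracy $\epsilon$. They give a two-round protocol whose cost scales as $1/\epsilon$ up to logarithms, prove lower bounds of that order, and show that one-way protocols need order $1/\epsilon^2$ in general. The bounded densities in our setting permit a one-way protocol with no logarithmic loss. Our lower bound uses a Hadamard matrix, as one of theirs does, and a rectangle argument in the spirit of [15].

Our contributions are as follows.

1. We replace $k^{-1/2}$ in (1) by $\min(k^{-1/2},\sqrt\kappa/k)$, where $\kappa$ is the squared $L^2$ diameter of the transition densities. We obtain the same gain for mixtures.
2. We implement the hand-off with a constant expected number of bits per particle, so that $B$ bits give error $O(1/B)$.
3. We prove matching lower bounds for particles and for bits.
4. We show that a subset of the particles can achieve $o(k^{-1/2})$ exactly when the transition densities are uniformly integrable.

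### B. Paper Organization

Section II fixes the notation. Section III defines the filters and states the theorems, which are proved in Section IV. Section V discusses their scope, and Section VI concludes.

## II. Analysis Framework and Terminology

The target is a Markov chain on measurable spaces $E_t$, with initial law $\eta_0$ and kernels $M_t$ known to all nodes. We fix the observations and represent them by bounded, positive likelihood functions $G_t$. The predictive laws satisfy $\eta_t=\Phi_t(\eta_{t-1})$, where
$$\Psi_t(\mu)(dx)=\frac{G_t(x)\mu(dx)}{\mu(G_t)},\qquad \Phi_t(\mu)=\Psi_{t-1}(\mu)M_t .$$
Let $Q_t(x,dy)=G_{t-1}(x)M_t(x,dy)$ and $Q_{i,t}=Q_{i+1}\cdots Q_t$. Put $G_{i,t}=Q_{i,t}(1)$ and $P_{i,t}h=Q_{i,t}h/G_{i,t}$. The map $\Phi_{i,t}=\Phi_t\circ\dots\circ\Phi_{i+1}$ then satisfies
$$\Phi_{i,t}(\mu)(h)=\mu(G_{i,t}P_{i,t}h)/\mu(G_{i,t}).\tag{2}$$

We write $\|h\|$ for the supremum norm and $\operatorname{osc}(h)=\sup h-\inf h$. The set $\mathrm{Osc}_1(E)$ consists of the measurable functions with $\operatorname{osc}(h)\le1$. Euclidean and Hilbert norms are denoted by $|\cdot|$, and $\|Z\|_p=\mathbb E\{|Z|^p\}^{1/p}$. The stability constants are those of [1]:
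$$r_{i,t}=\sup_{x,x'}\frac{G_{i,t}(x)}{G_{i,t}(x')},\qquad \beta(P_{i,t})=\sup_{h\in \mathrm{Osc}_1(E_t)}\operatorname{osc}(P_{i,t}h),\qquad C_t=\sum_{i=0}^t r_{i,t}\beta(P_{i,t}).$$

We need one further constant. We say that a kernel $M$ has *spread at most $\kappa$* if $M(x,dy)=m(x,y)\lambda(dy)$ for a probability measure $\lambda$ and a jointly measurable $m$ with
$$\int\big(m(x,y)-m(x',y)\big)^2\lambda(dy)\le\kappa\qquad\text{for all }x,x'.\tag{3}$$
By convention, every kernel has spread at most $\infty$. If $m\le m_+$, then (3) holds with $\kappa=2m_+$.

For example, let $X_t=f(X_{t-1})+\sigma\varrho_t$, where $\varrho_t$ is standard Gaussian and $f$ is measurable with $|f|\le F$. For $\lambda=\mathcal N(0,\sigma^2I)$, the inner product of $m(x,\cdot)$ and $m(x',\cdot)$ is $\exp(f(x)\cdot f(x')/\sigma^2)$. Thus $\kappa=2e^{F^2/\sigma^2}$ works in every dimension.

Our rates are expressed through
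$$\varepsilon(k,\kappa)=\min\left\{\frac1{\sqrt k},\ \frac{\sqrt\kappa}{k}\right\}.$$
Let $c_p=1$ for $1\le p\le2$ and $c_p=(p\,2^{-p/2}\Gamma(p/2))^{1/p}\le\sqrt{2p}$ for $p\ge2$. Integrating the Chernoff bound, as in [2, Lemma 1], shows that
$$\mathbb E\,e^{\theta Z}\le e^{\theta^2s^2/8}\ \text{ for all }\theta\in\mathbb R\quad\Longrightarrow\quad\|Z\|_p\le c_ps.\tag{4}$$
Finally, $S^N(\mu)$ is the empirical measure of $N$ independent draws from $\mu$. By Hoeffding's lemma, $[S^N(\mu)-\mu](h)$ satisfies the hypothesis of (4) with $s=\operatorname{osc}(h)/\sqrt N$.

## III. Leader Node Error Bounds with Coded Thinning

Let $\Delta_t\in\{0,1\}$ indicate a hand-off at time $t$, with $\Delta_0=0$. It may depend on the particles up to time $t-1$ and on independent coins. We assume only that $\Pr\{\Delta_t=1\}\le q$. In Theorems 1–3, $k$ is a power of two; rounding down changes the bounds by a factor of at most two.

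### A. Particle Filter Descriptions

Let $H_L$ be the Sylvester–Hadamard matrix of order $L$, a power of two. Its entries are $\pm1$, and $H_L^{\mathsf T}H_L=LI$.

**Algorithm 1: Coded thinning**

The input is a list of $n=2^Rk\le k^2$ items, with feature vectors $v_1,\dots,v_n$ in a Hilbert space. For $s=R-1,\dots,0$:

1. Group the current list into $2^sk$ consecutive pairs. For each pair, subtract the second feature vector from the first.
2. Group the pairs into consecutive blocks of $L_s=2^{\lfloor3s/2\rfloor}$ pairs. Call the differences in block $J$ $d_{J,1},\dots,d_{J,L_s}$.
3. In each block, choose the first row $a_J$ of $H_{L_s}$ that minimizes the norm of $u_J=\sum_jH_{L_s}(a_J,j)\,d_{J,j}$.
4. Run the Gram–Schmidt walk (Lemma 2) on the vectors $u_J$ to obtain one sign $z_J$ per block.
5. From pair $j$ of block $J$, keep the first item if $z_JH_{L_s}(a_J,j)=1$ and the second otherwise.

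The output is the set $\mathcal I$ of the $k$ surviving indices.

The algorithm uses only inner products of feature differences, and takes a number of arithmetic operations polynomial in $k$.

For a kernel $M$ of spread at most $\kappa$ and a probability measure $\mu$, we define a random measure $T^k_M(\mu)$ as follows. If $\kappa\le k$, draw $n=k^2$ independent points $x_j$ from $\mu$. Run Algorithm 1 with $v_j=m(x_j,\cdot)-m(x_1,\cdot)\in L^2(\lambda)$, and return $k^{-1}\sum_{j\in\mathcal I}\delta_{x_j}$. If $\kappa>k$, draw $n=k$ points and keep them all.

Both filters below start from $\eta_0^N=S^N(\eta_0)$. When $\Delta_t=0$ they make the usual update $\eta_t^N=S^N(\Phi_t(\eta^N_{t-1}))$.

*PF-T: Thinned Leader Node Particle Filter.* When $\Delta_t=1$, the old leader sends $\nu_t$ and the new leader samples:
$$\nu_t=T^k_{M_t}\big(\Psi_{t-1}(\eta_{t-1}^N)\big),\qquad \eta_t^N=S^N(\nu_tM_t).$$

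*PF-M: Thinned Mixture Leader Node Particle Filter.* As in [1], take a jointly measurable family of probability densities with $0<a\le\phi_\theta\le b$. Write $\mathsf K(\theta,dx)=\phi_\theta(x)dx$. When $\Delta_t=1$, the old leader fits a mixture $\alpha_t\mathsf K$ to $\Phi_t(\eta^N_{t-1})$. This fit stays local, so it may have any number of components. The leader sends the $k$ parameters in $T^k_{\mathsf K}(\alpha_t)$, and its successor sets $\eta_t^N=S^N(T^k_{\mathsf K}(\alpha_t)\mathsf K)$.

Let $D_t=D(\Phi_t(\eta^N_{t-1})\,\|\,\alpha_t\mathsf K)$ be the Kullback–Leibler error of the local fit, with $D_t=0$ when $\Delta_t=0$.

### B. Main Results

The first theorem improves Theorem 1 of [1] and the bound (1).

**Theorem 1.** *Let every $M_t$ have spread at most $\kappa\in[0,\infty]$. For all $t\ge0$, $p\ge1$ and $h\in\mathrm{Osc}_1(E_t)$, PF-T satisfies*
$$\big\|[\eta_t^N-\eta_t](h)\big\|_p\le c_p\left(\frac1{\sqrt N}+q^{1/p}\min\left\{\frac1{\sqrt k},\frac{\sqrt\kappa}{k}\right\}\right)\sum_{i=0}^tr_{i,t}\beta(P_{i,t}).$$

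The second gives the same gain for mixtures. It needs no assumption on the spread of $M_t$.

**Theorem 2.** *For all $t\ge0$, $p\ge1$ and $h\in\mathrm{Osc}_1(E_t)$, PF-M satisfies*
$$\big\|[\eta_t^N-\eta_t](h)\big\|_p\le\left(\frac{c_p}{\sqrt N}+\frac{c_p\,q^{1/p}\sqrt{2b/a}}{k}+\max_{i\le t}\big\|\sqrt{D_i/2}\big\|_p\right)C_t.$$

The next theorem counts bits. No quantization is involved.

**Theorem 3.** *Suppose that $M_t(x,dy)=m_t(x,y)\lambda_t(dy)$ for probability measures $\lambda_t$, with $m_t\le m_+$. Suppose also that $G_t(x)\le\gamma G_t(x')$ for all $t,x,x'$. Put $\Lambda=24+\log_2(\gamma m_+)$. With shared randomness, PF-T can be implemented exactly so that each hand-off is a single message of expected length at most $\Lambda k$ bits. The length exceeds $(\Lambda+4)k$ with probability at most $e^{-k}$.*

**Corollary 1.** *Suppose in addition that $m_t\ge m_->0$. For every $B\ge\Lambda$ there is a choice of $k$ for which each hand-off uses at most $B$ bits in expectation and*
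$$\sup_{t\ge0}\ \sup_{h\in\mathrm{Osc}_1(E_t)}\big\|[\eta_t^N-\eta_t](h)\big\|_p\le c_p\,\gamma\Big(\frac{m_+}{m_-}\Big)^2\left(\frac1{\sqrt N}+\frac{2\Lambda\sqrt{2m_+}\;q^{1/p}}{B}\right).$$

For the converse, let a hand-off occur at time 1 with probability $q$, independently of everything else. In a *$B$-bit protocol*, the old leader knows $G_0$ and the new leader knows $h$. They may share randomness and communicate in both directions, using at most $B$ bits in expectation on every input. The new leader then outputs an estimate $\widehat\eta_1(h)$. Every filter with a $B$-bit hand-off is such a protocol.

**Theorem 4.** *There is an absolute constant $c>0$ for which the following holds. Let $\kappa\in[1,\infty]$, $B\ge1$ and $k\geq 1$. Each statement below holds, for all $p\ge1$, in some finite model with spread at most $\kappa$, with $\gamma=3$, and with $\sup_tC_t\le3$. If $\kappa=1$, the model also has $\frac12\le m_t\le\frac32$.*

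*(i) For every $B$-bit protocol there are an observation and an $h\in\mathrm{Osc}_1(E_1)$ with*
$$\|\widehat\eta_1(h)-\eta_1(h)\|_p\ge c\,q^{1/p}\varepsilon(B,\kappa).$$

*(ii) Suppose that the new leader samples from $\nu M_1$, where $\nu$ is a random probability measure with at most $k$ atoms, chosen without knowledge of $h$. Its locations and weights are arbitrary. Then there are an observation and an $h\in\mathrm{Osc}_1(E_1)$ with*
$$\|[\eta^N_1-\eta_1](h)\|_p\ge c\,q^{1/p}\varepsilon(k,\kappa).$$

For fixed $p$, the hand-off term in Theorem 1 is therefore optimal in $k$, $\kappa$ and $q$. The term in Corollary 1 is optimal in $B$ and $q$.

The last theorem concerns a single kernel. Fix $p\ge1$ and let
$$e_k(M)=\sup_\mu\ \inf_\nu\ \sup_{h\in\mathrm{Osc}_1}\big\|[\nu-\mu](Mh)\big\|_p.$$
Here $\mu$ ranges over finitely supported probability measures, and $\nu$ over random probability measures carried by at most $k$ atoms of $\mu$. Call $M$ *uniformly integrable* if the measures $M(x,\cdot)$ have densities $m(x,\cdot)$ with respect to one probability measure $\lambda$, and $\sup_x\int(m(x,y)-\tau)_+\lambda(dy)\to0$ as $\tau\to\infty$.

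**Theorem 5.** *If $M$ is uniformly integrable, then $\sqrt k\,e_k(M)\to0$. Otherwise $\inf_k\sqrt k\,e_k(M)>0$.*

## IV. Stability Analysis and Proofs

We first reduce the global error to local errors, following [5] and [2]. Put $\pi_0=\eta_0$ and $\pi_i=\Phi_i(\eta^N_{i-1})$. Let $\tilde\pi_i$ be the law from which the particles at time $i$ are drawn, so that $\tilde\pi_i=\pi_i$ when $\Delta_i=0$. Let $\mathcal F_i$ contain the history up to time $i-1$, the indicator $\Delta_i$, and the local fit if there is one.

**Lemma 1.** *Suppose there are $\mathcal F_i$-measurable $\delta_i\ge0$ such that, given $\mathcal F_i$, the $\mathbb L_p$ norm of $[\tilde\pi_i-\pi_i](f)$ is at most $\delta_i\operatorname{osc}(f)$ for every bounded measurable $f$. Then for $h\in\mathrm{Osc}_1(E_t)$,*
$$\big\|[\eta^N_t-\eta_t](h)\big\|_p\le\sum_{i=0}^tr_{i,t}\beta(P_{i,t})\left(\frac{c_p}{\sqrt N}+\|\delta_i\|_p\right).$$

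*Proof:* For a probability measure $\mu$ on $E_i$, set
$$f_\mu=\frac{G_{i,t}}{\|G_{i,t}\|}\big(P_{i,t}h-\Phi_{i,t}(\mu)(h)\big).$$
The second factor takes values in an interval that contains zero and has length at most $\beta(P_{i,t})$. The first factor lies in $[0,1]$. Hence $\operatorname{osc}(f_\mu)\le\beta(P_{i,t})$. By (2), $\mu(f_\mu)=0$, and every probability measure $\nu$ satisfies
$$\big|[\Phi_{i,t}(\nu)-\Phi_{i,t}(\mu)](h)\big|=\frac{\|G_{i,t}\|}{\nu(G_{i,t})}|\nu(f_\mu)|\le r_{i,t}\big|[\nu-\mu](f_\mu)\big|.\tag{5}$$
Apply (5) to each term of the telescoping sum
$$\eta_t^N-\eta_t=\sum_{i=0}^t\big[\Phi_{i,t}(\eta_i^N)-\Phi_{i,t}(\tilde\pi_i)\big]+\sum_{i=0}^t\big[\Phi_{i,t}(\tilde\pi_i)-\Phi_{i,t}(\pi_i)\big].$$
In the first sum, condition on $\tilde\pi_i$, which fixes $f_{\tilde\pi_i}$, and use (4). In the second, condition on $\mathcal F_i$, which fixes $f_{\pi_i}$, and use the hypothesis. Minkowski's inequality completes the proof. ■

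### A. Thinned Leader Node Particle Filter

We quote the following result. The algorithm is due to Bansal, Dadush, Garg and Lovett [10], and the constant to Harshaw, Sävje, Spielman and Zhang [11].

**Lemma 2** ([10], [11]). *Given vectors $u_J$, finitely many and of norm at most $\sigma$, in a Euclidean space, the Gram–Schmidt walk outputs random signs $z_J\in\{\pm1\}$ such that for every vector $w$,*
$$\mathbb E\exp\Big\langle w,\sum_Jz_Ju_J\Big\rangle\le\exp(\sigma^2|w|^2/2).$$

The lemma extends to a Hilbert space by projecting $w$ onto the span of the $u_J$.

The block lengths in Algorithm 1 are chosen so that both the variances and the description lengths are summable over the rounds.

**Lemma 3.** *If $|v_i-v_j|^2\le\kappa$ for all $i,j$, then the output of Algorithm 1 satisfies, for every $w$,*
$$\mathbb E\exp\Big\langle w,\ \frac1k\sum_{j\in\mathcal I}v_j-\frac1n\sum_{j=1}^nv_j\Big\rangle\le\exp\Big(\frac{3\kappa|w|^2}{8k^2}\Big).\tag{6}$$
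*Moreover, a decoder that knows only $n$ and $k$ can recover $\mathcal I$ from a fixed-length string of at most $18k$ bits.*

*Proof:* Consider a block $J$ in round $s$. The columns of $H_{L_s}$ are orthogonal, so
$$\frac1{L_s}\sum_{a=1}^{L_s}\Big|\sum_jH_{L_s}(a,j)d_{J,j}\Big|^2=\sum_j|d_{J,j}|^2\le L_s\kappa.$$
The minimizing row therefore gives $|u_J|^2\le L_s\kappa$.

The vector kept from a pair differs from the midpoint of that pair by $\frac12z_JH_{L_s}(a_J,j)d_{J,j}$. Round $s$ thus changes the mean of the list by
$$Y_s=\frac1{2^{s+1}k}\sum_Jz_Ju_J.$$
Conditionally on the earlier rounds, Lemma 2 bounds the expectation of $e^{\langle w,Y_s\rangle}$ by
$$\exp\Big(\frac{L_s\kappa|w|^2}{8\cdot4^sk^2}\Big)=\exp\Big(2^{-\lceil s/2\rceil}\frac{\kappa|w|^2}{8k^2}\Big).$$
Since $\sum_{s\ge0}2^{-\lceil s/2\rceil}=3$, successive conditioning proves (6).

Round $s$ has $k2^{-\lfloor s/2\rfloor}$ blocks, an integer because $2^s\le k$. The decoder can repeat step 5 once it knows $a_J$ and $z_J$, which take $1+\lfloor3s/2\rfloor$ bits per block. Grouping $s=2u$ with $s=2u+1$ bounds the total by
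$$k\sum_{s\ge0}2^{-\lfloor s/2\rfloor}\big(1+\lfloor3s/2\rfloor\big)=k\sum_{u\ge0}2^{-u}(3+6u)=18k.\qquad■$$

**Lemma 4.** *If $M$ has spread at most $\kappa$, then for every probability measure $\mu$ and bounded measurable $f$,*
$$\big\|[T^k_M(\mu)-\mu](Mf)\big\|_p\le c_p\,\varepsilon(k,\kappa)\operatorname{osc}(f).$$

*Proof:* If $\kappa>k$, this is the bound for $S^k$. Suppose that $\kappa\le k$. After scaling $f$ and adding a constant, we may assume that $\operatorname{osc}(f)=1$ and $\|f\|\le\frac12$. Then $f$ has norm at most $\frac12$ in $L^2(\lambda)$, and
$$Mf(x)-Mf(x')=\langle f,\ m(x,\cdot)-m(x',\cdot)\rangle.$$
In particular, $\operatorname{osc}(Mf)\le\sqrt\kappa/2$.

Let $\mu^n$ be the empirical measure of the $n=k^2$ initial draws. Lemma 3 with $w=\theta f$, and Hoeffding's lemma, give respectively
$$\mathbb E\big\{e^{\theta[T^k_M(\mu)-\mu^n](Mf)}\,\big|\,x_1,\dots,x_n\big\}\le e^{3\kappa\theta^2/(32k^2)},\qquad \mathbb E\,e^{\theta[\mu^n-\mu](Mf)}\le e^{\kappa\theta^2/(32k^2)}.$$
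The product of these bounds is $e^{\kappa\theta^2/(8k^2)}$, so (4) applies with $s=\sqrt\kappa/k$. ■

*Proof of Theorem 1:* At a hand-off, $\tilde\pi_i-\pi_i=[T^k_{M_i}(\mu)-\mu]M_i$, where $\mu=\Psi_{i-1}(\eta^N_{i-1})$ is $\mathcal F_i$-measurable. By Lemma 4, we may apply Lemma 1 with $\delta_i=\Delta_ic_p\varepsilon(k,\kappa)$. Finally, $\|\Delta_i\|_p\le q^{1/p}$. ■

**Remark 1.** *The improvement requires a change of hand-off rule.* Take $E_t=\{0,1\}$, $G_t=1$, $h(x)=x$, and let $\eta_0$ and every $M_t(x,\cdot)$ be uniform. Then $\kappa=0$ and $C_t=1$. At a hand-off, the bootstrap filter of [1] resamples from $k$ fair bits. Conditional Jensen and Khintchine's inequality show that its $\mathbb L_p$ error is at least $q^{1/p}/\sqrt{8k}$. Thus the hand-off term in (1) is sharp for that filter. Taking $q$ small and $N$ large also shows that the factor $q$ in [1, Theorem 1] must be replaced by $q^{1/p}$ when $p>1$, as it is in [2].

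### B. Thinned Mixture Leader Node Particle Filter

*Proof of Theorem 2:* Since $\phi_\theta\ge a$, the measure $dx$ has total mass $V\le1/a$. Relative to $\lambda=dx/V$, the kernel $\mathsf K$ has density $V\phi_\theta\le b/a$. Its spread is therefore at most $2b/a$. At a hand-off,
$$\tilde\pi_i-\pi_i=[T^k_{\mathsf K}(\alpha_i)-\alpha_i]\mathsf K+[\alpha_i\mathsf K-\pi_i].$$
Lemma 4 controls the first term. Pinsker's inequality gives $|[\alpha_i\mathsf K-\pi_i](f)|\le\operatorname{osc}(f)\sqrt{D_i/2}$. Now apply Lemma 1 with $\delta_i=\Delta_ic_p\sqrt{2b/a}/k+\sqrt{D_i/2}$. ■

### C. Length of the Hand-off Message

*Proof of Theorem 3:* Suppose that we scan an i.i.d. sequence with law $\lambda$ and accept each entry $y$ with probability $A(y)$. The first accepted value has law $A\lambda/\lambda(A)$. Its position is independent of that value and is geometric with mean $1/\lambda(A)$. We use this fact twice, with independent shared sequences and private acceptance coins.

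*Generating particles.* To each time $t$ and label $j\le N$, assign a shared sequence with law $\lambda_t$. The leader generates particle $\xi_t^j$ by choosing its ancestor $x$ and scanning this sequence with $A(y)=m_t(x,y)/m_+$. It records the position $\ell_{t,j}$, which has mean $m_+$ whatever the ancestor. At time 0 it uses $\lambda_0=\eta_0$ and $A=1/m_+$.

*Drawing the input of Algorithm 1.* To each time $t$ and each $l\le n$, assign a shared sequence of uniform labels in $\{1,\dots,N\}$. At a hand-off, the leader scans it with
$$A(j)=G_{t-1}(\xi_{t-1}^j)\big/\max_iG_{t-1}(\xi^i_{t-1}).$$
It obtains a label $j_l$ at a position $\ell'_l$ whose mean is at most $\gamma$. Given the particles, the points $x_l=\xi^{j_l}_{t-1}$ are independent draws from $\Psi_{t-1}(\eta^N_{t-1})$. The filter therefore has exactly the law of PF-T.

*The message.* The leader sends the description of $\mathcal I$ from Lemma 3. For each $l\in\mathcal I$ it then sends $\ell'_l$, followed by $\ell_{t-1,j_l}$ unless the label $j_l$ has already occurred. The receiver reads $j_l$, and then $x_l$, from the shared sequences.

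No decision of the filter depends on the positions. Conditionally on all particles, labels, signs and hand-off indicators, the transmitted positions are therefore independent geometric variables with the stated means.

Encode a position $\ell$ whose mean is at most $g$ as follows. Put $u=\lceil\log_2g\rceil$. Send $U=\lfloor(\ell-1)/2^u\rfloor$ in unary, and the remainder in $u$ bits. This takes at most $\log_2g+2+U$ bits. For integers $j\ge1$,
$$\Pr\{U\ge j\}\le(1-1/g)^{j2^u}\le e^{-j},$$
so $U$ is stochastically dominated by a standard exponential variable.

The whole message has length at most $k(22+\log_2(\gamma m_+))$ plus a sum of at most $2k$ independent variables of this kind. That sum has mean at most $2k$. Since $\mathbb E\,e^{U/2}\le2$, it exceeds $6k$ with probability at most $4^ke^{-3k}\le e^{-k}$. ■

*Proof of Corollary 1:* We recall the standard estimates [5]. For $i<t$ we have $G_{i,t}=G_i\,M_{i+1}(G_{i+1,t})$, so $r_{i,t}\le\gamma m_+/m_-$. The kernel $P_{i,t}$ is the product, over $i<j\le t$, of the Markov kernels
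$$\frac{M_j(x,dy)G_{j,t}(y)}{M_j(G_{j,t})(x)}\ \ge\ \frac{m_-}{m_+}\,\frac{\lambda_j(dy)G_{j,t}(y)}{\lambda_j(G_{j,t})}.$$
Hence $\beta(P_{i,t})\le(1-m_-/m_+)^{t-i}$ and $C_t\le\gamma(m_+/m_-)^2$. Apply Theorems 1 and 3 with $\kappa=2m_+$, taking for $k$ the largest power of two not exceeding $B/\Lambda$. ■

### D. Lower Bounds

*Proof of Theorem 4:* Let $n$ be a power of two, to be chosen below. Let $K$ be the largest power of two not exceeding $\min(\kappa,n)$, and put $L=n/K$. Then
$$\sqrt K/n\ge\varepsilon(n,\kappa)/\sqrt2.\tag{7}$$
Let $W$ be the block diagonal matrix with $K$ blocks equal to $H_L$. The matrix $O=W/\sqrt L$ is orthogonal.

*The model.* The state space is $\{1,\dots,n\}\times\{\pm1\}$, and $\eta_0=\lambda$ is uniform. Set
$$m_1\big((j,\sigma),(l,\tau)\big)=\tfrac12+K\,\mathbf 1\{W_{jl}=\sigma\tau\}.$$
For each $(j,\sigma)$, the indicator is supported on a set of $\lambda$-measure $1/(2K)$. Thus $m_1$ is a transition density of spread at most $K$.

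The observation at time 0 is a point $g$ of the cube $[-\frac12,\frac12]^n$, with likelihood $G_0(j,\sigma)=1+\sigma g_j$. Put $G_t=1$ for $t\ge1$ and $M_t(x,\cdot)=\lambda$ for $t\ge2$. We may take $\gamma=3$. Since $\beta(M_1)\le\frac12$, we have $C_t\le3$ for all $t$.

For $w$ in the same cube, let $h_w(l,\tau)=\tau w_l$, which belongs to $\mathrm{Osc}_1$. Direct summation, using $\lambda(G_0)=1$, gives
$$M_1h_w(j,\sigma)=\frac{\sigma(Ow)_j}{2\sqrt L},\qquad \eta_1(h_w)=\frac{\sqrt K}{2n}Z,\qquad Z=\frac{g^{\mathsf T}Ow}{\sqrt n}.\tag{8}$$
It suffices to bound the $\mathbb L_1$ error conditionally on a hand-off, because the unconditional $\mathbb L_p$ error is at least $q^{1/p}$ times that quantity.

*Part (i).* Choose $B\le n<2B$. Let $g$ and $w$ be independent and uniform on the cube. Let $\omega$ denote all the coins of the protocol and $\Pi$ its transcript.

For fixed $\omega$, the inputs that produce a given transcript form a product set $A\times A'$. The probability of that transcript is $P=\operatorname{vol}(A)\operatorname{vol}(A')$. Given $(\omega,\Pi)$, the vectors $g$ and $w$ are independent and uniform on $A$ and $A'$. Call their covariance matrices $\Sigma$ and $\Sigma'$. The Gaussian law maximizes entropy for a given covariance, so
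$$(\det\Sigma)^{1/n}\ge\frac{\operatorname{vol}(A)^{2/n}}{2\pi e},\qquad(\det\Sigma')^{1/n}\ge\frac{\operatorname{vol}(A')^{2/n}}{2\pi e}.$$

Put $V=Z-\mathbb E\{Z\mid\omega,\Pi,w\}$. The conditional second moment matrix of $w$ dominates $\Sigma'$. The arithmetic–geometric mean inequality for eigenvalues therefore gives
$$\mathbb E\{V^2\mid\omega,\Pi\}\ge\frac1n\operatorname{tr}(O^{\mathsf T}\Sigma O\Sigma')\ge(\det\Sigma\det\Sigma')^{1/n}\ge\frac{P^{2/n}}{(2\pi e)^2}.$$
For fixed $\omega$ the transcripts form a prefix-free set, so $\mathbb E\log_2(1/P)\le B\le n$. Jensen's inequality yields $\mathbb E\,P^{2/n}\ge\frac14$, and hence $\|V\|_2\ge(4\pi e)^{-1}$.

Given $w$, the variable $Z$ is a linear combination of independent symmetric variables bounded by $\frac12$. Its coefficient vector has norm at most $\frac12$. Thus $\mathbb EZ^4\le3/256$ and $\|V\|_4\le2\|Z\|_4\le1$. By Hölder's inequality,
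$$\|V\|_1\ge\|V\|_2^3/\|V\|_4^2\ge(4\pi e)^{-3}.$$
Any estimate $\widehat Z$ made by the new leader is a function of $(\omega,\Pi,w)$, so $\|V\|_1\le2\|Z-\widehat Z\|_1$. Some fixed input $(g,w)$ therefore has $\mathbb E|Z-\widehat Z|\ge\frac12(4\pi e)^{-3}$. Now use (7), (8) and $n<2B$.

*Part (ii).* Choose $2k\le n<4k$ and $g=(\frac12,\dots,\frac12)$. Put $d_j=\nu(j,1)-\nu(j,-1)-1/(2n)$. At least $n/2$ of these numbers equal $-1/(2n)$, so $|d|\ge1/\sqrt{8n}$. By (8),
$$[\nu M_1-\eta_1](h_w)=\frac{d^{\mathsf T}Ow}{2\sqrt L}.$$
Let $w$ be uniform on $\{\pm\frac12\}^n$. By Khintchine's inequality, the average over $w$ of the absolute value of this expression is at least
$$\frac{|d|}{4\sqrt{2L}}\ge\frac{\sqrt K}{16n}.$$
Some fixed $w$ attains this bound in expectation over $\nu$. By conditional Jensen, sampling from $\nu M_1$ cannot reduce the expected absolute error. The claim follows from (7) and $n<4k$. ■

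### E. Kernels That Admit a Faster Rate

*Proof of Theorem 5:* Suppose first that $M$ is uniformly integrable. Fix $\delta=2^{-R}$, and choose $\tau>0$ such that $\int(m(x,y)-\tau)_+\lambda(dy)\le\delta$ for all $x$. Let $k\ge2^R$ be a power of two. Draw $n=k/\delta$ independent points $x_j$ from $\mu$, and run Algorithm 1 with
$$v_j=\big(\min\{m(x_j,\cdot),\tau\},\ \sqrt\tau\,\mathbf e_j\big)\in L^2(\lambda)\oplus\mathbb R^n,$$
where $\mathbf e_j$ is the $j$th coordinate vector. These features satisfy $|v_i-v_j|^2\le4\tau$.

Let $\|h\|\le\frac12$, and put $b_j=\int(m(x_j,y)-\tau)_+h(y)\lambda(dy)$, so that $|b_j|\le\delta/2$. Then $Mh(x_j)=\langle w,v_j\rangle$ for $w=(h,(b_j)_j/\sqrt\tau)$, and $|w|^2\le(1+k\delta/\tau)/4$. Combine (6) with Hoeffding's lemma for the initial draws, as in Lemma 4. The hypothesis of (4) then holds with $s^2=3\tau/k^2+4\delta/k$. Hence
$$\sqrt k\,e_k(M)\le c_p\sqrt{3\tau/k+4\delta}.$$
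Let $k\to\infty$ and then $\delta\to0$. Since $e_k$ is nonincreasing in $k$, the limit holds along all integers.

Now suppose that $M$ is not uniformly integrable. We use the Bartle–Dunford–Schwartz theorem [16, Section IV.9]: a uniformly countably additive family of probability measures is uniformly absolutely continuous with respect to some probability measure $\lambda$. For the family $\{M(x,\cdot)\}$ this would imply uniform integrability, because $\lambda\{m(x,\cdot)>\tau\}\le1/\tau$. So the family is not uniformly countably additive. There are therefore $\delta>0$ and sets $F_i\downarrow\emptyset$ with $\sup_xM(x,F_i)>2\delta$ for all $i$. Taking differences along a subsequence gives disjoint sets $A_j$ and points $x_j$ with $M(x_j,A_j)\ge\delta$.

The matrix $M(x_j,A_l)$ has row sums at most one. Choose $n=2k$ of its first $J$ indices uniformly at random. The off-diagonal entries of the resulting submatrix have expected sum at most $n(n-1)/(J-1)$. For large $J$, some choice gives an $n\times n$ submatrix $W$ whose off-diagonal sum is at most $\delta/2$. The corresponding points are distinct, and $|W^{\mathsf T}d|\ge\delta|d|/2$ for all $d\in\mathbb R^n$.

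Let $\mu$ be uniform on these points. If $\nu$ is carried by at most $k$ of them, the vector $d=\nu-\mu$ satisfies $|d|\ge1/(2\sqrt k)$. Take $h=\frac12\sum_l\sigma_l\mathbf 1_{A_l}$, summed over the chosen indices, with independent uniform signs $\sigma_l$. Khintchine's inequality gives
$$\mathbb E_\sigma\big|[\nu-\mu](Mh)\big|\ge\frac{|W^{\mathsf T}d|}{2\sqrt2}\ge\frac{\delta}{8\sqrt{2k}}.$$
Averaging over $\nu$ and then fixing the signs proves that $e_k(M)\ge\delta/(8\sqrt{2k})$. ■

## V. Discussion

Theorem 1 gives $k$ selected particles the guarantee of $\max(k,k^2/\kappa)$ random ones. For $q$ bounded away from zero, the bound (1) needs $k$ of order $N$ to retain the centralized rate. Here $k$ of order $\sqrt{\kappa N}$ suffices. Under the hypotheses of Corollary 1, the message takes $O(\sqrt N)$ bits, and Theorem 4 shows that this order cannot be lowered.

Some condition on the one-step kernel is unavoidable. The mixing assumptions of [2], when they hold in one step, imply the hypotheses of Corollary 1. In contrast, the models of Theorem 4 with $\kappa=\infty$ mix perfectly in two steps and have bounded $C_t$, yet they force error of order $B^{-1/2}$. Stability alone therefore cannot give a faster rate.

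The results have several limits:

- The gain begins at $k>\kappa$, and $\kappa$ is large when the process noise is small relative to the region the target can occupy.
- The sender must compute inner products of transition densities, so it trades computation for communication.
- As in [1], the likelihoods are fixed. We do not analyze errors caused by sensor selection.
- The lower bounds of Theorem 4 are worst-case statements, and smooth models may permit shorter messages.
- We have not determined the optimal dependence on $p$, or whether the term $\log_2(\gamma m_+)$ in the cost per particle is necessary.

## VI. Conclusions

We have improved the hand-off term in the weak sense $\mathbb L_p$ bounds for leader node particle filters from $k^{-1/2}$ to $k^{-1}$, for both particle and mixture messages. The gain comes from balancing transition densities, with a selection rule whose outcome takes at most $18k$ bits to describe. For one-step mixing models with bounded likelihood ratios and shared randomness, the optimal worst-case error of a $B$-bit hand-off has order $q^{1/p}/B$, and a one-way message attains it uniformly in time.
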